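# A Local Occam's Razor: Generalization Bounds from the Size of the Reachable Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Certification methods for training algorithms enclose the set of models reachable by substituting $k$ of the $n$ observed training examples. Existing generalization certificates use the diameter of this set. We ask whether its *size* can instead take the place of the hypothesis class in the classical capacity bounds, and how large $k$ must be for this to work. We answer both questions up to universal constants. For any algorithm and any loss in $[0,1]$, with probability $1-\delta$ the realized generalization gap is

$$
O\!\left(\frac{D+\log(2/\delta)}{k}+\sqrt{\frac{D+\log(2/\delta)}{n}}\right),
$$

where $D$ is the VC dimension (or pseudo-dimension) of the reachable models, measured on the training points alone. The optimal VC rate is thus available at radius about $\sqrt{nD}$, whereas ghost-sample arguments need a radius of order $n$. More generally, we prove a local form of Dudley's entropy integral and match it with a lower bound for every entropy profile. No stability assumption or validation set is needed, and the hypothesis class is unrestricted.

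## 1 Introduction

The oldest explanation of generalization is that a learner choosing among few models cannot overfit. Occam's razor, the VC theorem and Dudley's entropy integral make this precise (Blumer et al., 1987; Vapnik and Chervonenkis, 1971; Dudley, 1967). All three concern a class fixed before the data are seen. They therefore charge the learner for models that it would output only on datasets very unlike the observed one.

Formal methods provide a smaller, data-dependent class. Reachability analysis encloses the set $\mathcal R_k(S)$ of all models obtained by substituting at most $k$ examples of the observed dataset $S$. Elmecker-Plakolm and Wicker (2026) turn such enclosures into generalization certificates by bounding their loss diameter. A diameter bound is informative only when all reachable models behave alike. It is vacuous for an algorithm that is undecided between two very different models, although one binary choice should cause little overfitting.

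In this work, we ask whether $\mathcal R_k(S)$ may be treated *as if it were the hypothesis class*. This requires justification, because the set is chosen by the data and all of its members could be overfitted in the same way. We show that the cost of doing so is one additional term. A reachable set of complexity $b$ gives a gap of order

$$
\psi(b):=\frac bk+\sqrt{\frac bn}.
$$

This holds when $b$ is the log-cardinality or the VC dimension, and it holds scale by scale for metric entropy. No logarithmic factors are lost, and both terms are necessary.

The proof starts from concentration of measure. When only about $k^2/b$ examples are allowed to vary, a typical ball of radius $k$ meets any given event of probability $2^{-b}$. The reachable set then constrains the whole distribution of the output. Different scales of the loss call for different values of $b$, so we chain over the scale and the number of varying examples simultaneously.

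## 2 Related Works

**Algorithmic Stability Bounds.** High-probability bounds under uniform stability (Bousquet and Elisseeff, 2002) were sharpened by Feldman and Vondrák (2019) and Bousquet et al. (2020). Nguyen-Cung and Nguyen (2026a) obtained the rate $\gamma\log(1/\delta)+\sqrt{\log(1/\delta)/n}$ for $\gamma$-stable algorithms, which is optimal (Dewasurendra, 2026; Nguyen-Cung and Nguyen, 2026b). Elmecker-Plakolm and Wicker (2026) certify the expected gap from diameters around the observed sample. Their bound on the realized gap uses radius $n$. All these results need substitutions to change the loss only slightly, whereas we allow one substitution to change it by $1$. The case of a single reachable model is closely related to distance to instability (Thakurta and Smith, 2013) and to generalization through differential privacy (Bassily et al., 2016).

**Data-Dependent Hypothesis Classes.** The closest earlier bounds measure the class of models obtained by exchanging training examples with ghost examples (Cannon et al., 2002; Herbrich and Williamson, 2002; Foster et al., 2019). Conditional mutual information is an entropic counterpart (Steinke and Zakynthinou, 2020). With $k$ ghost examples, such arguments estimate the risk from $k$ points and give a rate of order $\sqrt{b/k}$. We replace this by its square, down to the unavoidable $\sqrt{b/n}$. For empirical risk minimization, localization and shell bounds also discount poorly fitting models (Bartlett et al., 2005; Langford and McAllester, 2004). Our bounds apply to arbitrary algorithms.

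**Techniques.** We use two concentration inequalities of Talagrand (1995). Lemma 2 and the square-root potential on trees are adapted from the separating trees of Mendelson and Vershynin (2003). Chaining with information appears in Asadi et al. (2018), and conditioning on nested blocks of examples appears in Bousquet et al. (2020). Our lower bound uses the familiar device of selecting among many independent features, as does Dewasurendra (2026).

## 3 Preliminaries

A dataset $S=(z_1,\dots,z_n)\sim\mathcal D^n$ consists of points of an instance space $\mathcal Z$. An algorithm, with any randomness fixed independently of $S$, returns a model $\mathcal A_S\in\mathcal H$. The loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and the *realized gap* is

$$
\Delta(S):=\mathbb E_{z\sim\mathcal D}\,\ell(\mathcal A_S,z)-\frac1n\sum_{i=1}^n\ell(\mathcal A_S,z_i).
$$

We fix a radius $k\in[n]$ and $\delta\in(0,1)$. We write $\log$ for $\log_2$, and set $L:=\lceil\log(2/\delta)\rceil$ and $\bar\psi:=\min\{1,\psi\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. All functions and suprema are assumed measurable.

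**Definition 1 (Valid Domain; Sosnin et al., 2025; Elmecker-Plakolm and Wicker, 2026).** With $d$ the Hamming distance, the reachable set is $\mathcal R_k(S):=\{\mathcal A_{S^\star}:d(S,S^\star)\le k\}$. A set $\mathcal V\subseteq\mathcal H$ is *valid* at $S$ if it contains $\mathcal R_k(S)$.

### 3.1 Standard Measures of Capacity

For a finite $P\subseteq\mathcal Z$, call two models *$\eta$-separated on $P$* if their losses differ by more than $\eta$ at some point of $P$. Let $\operatorname{Pack}(\mathcal V,P,\eta)$ be the largest number of pairwise $\eta$-separated models in $\mathcal V$.

**Definition 2 (Capacity on the Training Points).**

- The **entropy** of $\mathcal V$ on $S$ is $H_{\mathcal V,S}(\eta):=\log\operatorname{Pack}(\mathcal V,\{z_1,\dots,z_n\},\eta)$.
- The **pseudo-dimension** $D(\mathcal V,S)$ is the largest size of a set $J\subseteq[n]$ for which there are thresholds $t_i$ such that $(\mathbf 1\{\ell(h,z_i)>t_i\})_{i\in J}$ takes all $2^{|J|}$ values as $h$ ranges over $\mathcal V$.

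For the zero-one loss, the pseudo-dimension is the VC dimension. In that case $D(\mathcal R_k(S),S)$ is the largest number of training points on which an attacker with $k$ substitutions can produce every pattern of errors.

## 4 Local Generalization Bounds

To treat entropy and dimension together, we count separated models on subsets of the training set of limited size.

**Definition 3 (Resolution).** For an integer $b\ge1$ and $\eta\in(0,1]$, the set $\mathcal V$ is *$(b,\eta)$-simple on $S$* if $\operatorname{Pack}(\mathcal V,P,\eta)\le2^b$ for every set $P$ of at most $b\eta^{-4}$ training points. Its resolution at $b$ bits, $e_b(\mathcal V,S)$, is the infimum of such $\eta$.

Simplicity always holds at $\eta=1$. It is preserved when $\eta$ increases or $\mathcal V$ shrinks.

### 4.1 Small Reachable Sets Yield Generalization Guarantees

**Theorem 1 (Local Chaining).** For every algorithm and distribution, with probability at least $1-\delta$, every domain $\mathcal V$ valid at $S$ satisfies

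$$
|\Delta(S)|\le C\,\psi(L)+C\sum_{r\ge0:\ 2^rL\le k}e_{2^rL}(\mathcal V,S)\,\psi(2^rL).
$$

The right-hand side depends only on the losses of models in $\mathcal V$ at the observed training points. A single sound enclosure therefore suffices, and nothing is assumed about the algorithm outside the radius-$k$ ball. All proofs are in Appendix A.

**Corollary 1 (Local VC Theorem and Occam's Razor).** On the event of Theorem 1, with $D=D(\mathcal V,S)$,

$$
|\Delta(S)|\le C\left(\frac{D+L}{k}+\sqrt{\frac{D+L}{n}}\right).
$$

In particular, the bound holds with $\log|\mathcal R_k(S)|$ in place of $D$.

**Corollary 2 (Local Entropy Integral).** On the same event,

$$
|\Delta(S)|\le C\,\psi(L)+C\int_0^1\min\left\{1,\ \frac{H_{\mathcal V,S}(\eta)}{k}+\sqrt{\frac{H_{\mathcal V,S}(\eta)}{n}}\right\}d\eta .
$$

### 4.2 From Reachable Sets to Short Descriptions

The main step converts simplicity of individual reachable sets into one short description that serves many distant datasets.

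A *cube of datasets* of dimension $m$ consists of a set $I\subseteq[n]$ of size $m$, fixed examples outside $I$, and two candidates $z_i^+,z_i^-$ for each $i\in I$. Each $x\in\{\pm1\}^I$ selects a dataset $S_x$. We write $\mu$ for the uniform measure on $\{\pm1\}^I$.

**Proposition 1 (Quantization on a Cube).** Let the integers $b,\lambda\ge1$ and the scale $\eta\in(0,1]$ satisfy

$$
\lambda\log(2/\eta)\le17b,\qquad m\le\max\left\{k,\frac{k^2}{300b}\right\}.
$$

Suppose that $\mu(E)\ge2^{-\lambda}$ and that $\mathcal R_k(S_x)$ is $(b,\eta)$-simple on $S_x$ for every $x\in E$. Then $E$ has a partition into at most $2^{250b}$ cells such that, for $X$ uniform on $E$ and $W$ the cell containing $X$,

$$
\frac1{2m}\sum_{i\in I}\sum_{s=\pm}\mathbb E\operatorname{Var}\bigl(\ell(\mathcal A_{S_X},z_i^s)\mid W\bigr)\le C\eta^2 .
$$

The conclusion covers both the selected and the unselected candidates, although the hypothesis concerns training points only. A description of $O(b)$ bits biases a typical coordinate of $X$ by $O(\sqrt{b/m})$. At the largest admissible $m\le n$ this bias is $O(\psi(b))$, which explains the rate.

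### 4.3 Optimality of the Bounds

**Theorem 2 (Matching Lower Bounds).** Let $1\le k\le n$.

1. For every integer $D\ge1$ and every $\delta\le c$, there is a learning problem with $\{0,1\}$-valued loss and an algorithm such that $|\mathcal R_k(S)|\le2^D$ for every $S$, and
$$
\Pr\bigl(\Delta(S)\ge c\,\bar\psi(D+L)\bigr)>\delta .
$$
2. For every nonincreasing $H:(0,1)\to\{1,2,\dots\}$, the supremum of $\mathbb E\Delta(S)$ over all problems and algorithms with $H_{\mathcal R_k(S),S}\le H$ for every $S$ is within universal constant factors of
$$
\int_0^1\bar\psi(H(\eta))\,d\eta .
$$

For $D+L\le n$, a radius of order $\sqrt{n(D+L)}$ is therefore necessary and sufficient to certify the classical VC rate from the local dimension.

**Limitations.** Our constants are large and have not been optimized, so the results determine rates and are not yet numerically competitive certificates. The radius must be fixed in advance, or chosen from a fixed list with a union bound. A loose enclosure gives a sound but weaker bound. Finally, our results complement the optimal uniform-stability theorem and do not recover it.

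## 5 Examples

**Interval Domains.** Abstract Gradient Training (Sosnin et al., 2025) returns a box $\mathcal V$ in parameter space, with side lengths $w_j$. Suppose each training loss is $G$-Lipschitz on the box in the supremum norm. Subdividing the sides gives

$$
H_{\mathcal V,S}(\eta)\le\sum_j\mathbf 1\{\eta<Gw_j\}\log(2Gw_j/\eta),
$$

whose integral is at most $3G\|w\|_1$. Since $\psi$ is concave, Corollary 2 yields $|\Delta(S)|\le C\psi(G\|w\|_1+L)$. This can tend to zero even when the diameter bound $G\|w\|_\infty$ exceeds $1$.

**Penalized Risk Minimization.** Suppose $\mathcal A$ minimizes the empirical risk plus a fixed penalty over an arbitrary class. Substituting $k$ examples changes each objective value by at most $k/n$. The models within $2k/n$ of the observed optimum thus form a valid domain. Corollary 1 applies with the dimension of these near-minimizers, even if the full class has infinite VC dimension.

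**Polynomial Entropy.** For $H(\eta)=\lceil\eta^{-p}\rceil$, Theorem 2 gives the following orders, with constants depending on $p$.

| Exponent | Worst-case expected gap | Smallest radius matching the rate at $k=n$ |
|---|---|---|
| $0<p<1$ | $k^{-1}+n^{-1/2}$ | $\sqrt n$ |
| $p=1$ | $k^{-1}\log(2k)+n^{-1/2}$ | $\sqrt n\log n$ |
| $1<p<2$ | $k^{-1/p}+n^{-1/2}$ | $n^{p/2}$ |
| $p=2$ | $k^{-1/2}+n^{-1/2}\log n$ | $n/\log^2n$ |
| $p>2$ | $k^{-1/p}$ | $n$ |

The classical theory has one transition, at $p=2$. Local certification has a second one at $p=1$.

## 6 Conclusion

The models reachable from the observed dataset can replace the hypothesis class in Occam's razor, the VC theorem and the entropy integral. In each case the cost is the complexity divided by the radius, and this cost is unavoidable. A verifier can therefore certify generalization for an unstable algorithm by showing that it has few nearby alternatives.

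## A Proofs

### A.1 Auxiliary Results

Let $A\subseteq\{\pm1\}^m$ be nonempty, and put $\rho_A(x):=\min_{y,y'\in A}\#\{i:x_i\notin\{y_i,y_i'\}\}$. Talagrand (1995, Proposition 2.1.1 and Theorem 3.1.1) proves

$$
\mu\{x:d(x,A)\ge k\}\le\frac{e^{-k^2/m}}{\mu(A)},\qquad \int2^{\rho_A}\,d\mu\le\frac1{\mu(A)^2}.\tag{1}
$$

We also use the standard level-one inequality. If $X\sim\mu$ and $a=\mathbb E[X\mid X\in A]$, then Jensen's inequality gives $e^{\|a\|_2^2}\le\mathbb E[e^{\langle a,X\rangle}\mid X\in A]\le e^{\|a\|_2^2/2}/\mu(A)$. Hence

$$
\|a\|_2^2\le2\log(1/\mu(A)).\tag{2}
$$

**Lemma 1 (Three-Point Cover).** If $\mu(A)\ge2^{-a}$, there are $y^1,y^2,y^3\in A$ such that $s\in\{y_i^1,y_i^2,y_i^3\}$ for all but at most $3a$ pairs $(i,s)\in[m]\times\{\pm1\}$.

*Proof.* Restricting the integral in (1) to $-A$ gives an $x\in-A$ with $\rho_A(x)\le3a$. Take $y^1=-x$, and let $y^2,y^3$ attain $\rho_A(x)$. ∎

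**Lemma 2 (Splitting).** Let $Y\in[0,1]$ have variance greater than $8\eta^2$. There are events $F,F'$, each of probability at least $\eta^2/2$, such that the values of $Y$ on $F$ differ from those on $F'$ by more than $\eta$, and

$$
\sqrt{\Pr F}+\sqrt{\Pr F'}\ge1+\eta/4 .
$$

*Proof.* Let $a$ be a median of $Y$. Replacing $Y$ by $1-Y$ if necessary, assume $\mathbb E(Y-a)_+^2>4\eta^2$. Put $q_j=\Pr(Y>a+j\eta)$, so that $q_0\le1/2$.

Suppose that $q_{j+1}<q_j/2$ whenever $q_j\ge\eta^2$. Then $q_j\le\max\{2^{-j-1},\eta^2\}$ by induction, and

$$
\mathbb E(Y-a)_+^2=\int_0^12t\Pr(Y-a>t)\,dt\le\eta^2+\eta^2\sum_{j\ge0}(2j+1)2^{-j-1}=4\eta^2,
$$

a contradiction. So some $q=q_j\in[\eta^2,1/2]$ has $q_{j+1}\ge q/2$.

Take $F=\{Y\le a+j\eta\}$ and $F'=\{Y>a+(j+1)\eta\}$. For $q\le1/2$ we have $\sqrt{1-q}\ge1-0.6q$ and $q\le\sqrt{q/2}$. Therefore $\sqrt{1-q}+\sqrt{q/2}\ge1+0.4\sqrt{q/2}\ge1+\eta/4$. ∎

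**Lemma 3 (Colored Trees).** Color the internal nodes of a finite rooted tree in which each internal node has two children. Call a set of leaves *$j$-pure* if the last common ancestor of any two of them has color $j$. If $N_j$ is the largest size of a $j$-pure set, the tree has at most $\prod_jN_j$ leaves.

*Proof.* This is clear for a single leaf. If the root has color $j$, then $N_j$ is the sum of its values on the two subtrees, and every other $N_{j'}$ is at least its value on either subtree. The claim follows by induction. ∎

### A.2 Proof of Proposition 1

If $\eta>1/424$, the trivial partition suffices, so assume $\eta\le1/424$. The hypotheses give $\lambda\le17b$ and $\eta\ge2^{-17b}$. Set $N:=2^{105b}$.

For an index $\omega=(i,s)\in I\times\{\pm1\}$, write $f_\omega(x)=\ell(\mathcal A_{S_x},z_i^s)$. Call $\omega$ *active* on a nonempty $F\subseteq E$ if $f_\omega$ has variance greater than $8\eta^2$ under the uniform measure on $F$. Call $F$ *flat* if at most an $\eta^2$ fraction of the $2m$ indices are active on it. On a flat set, the variance averaged over indices is at most $9\eta^2$.

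**Claim.** Every $E'\subseteq E$ with $|E'|\ge\eta^2|E|$ contains a flat set of size at least $|E'|/(4N^2)$.

Given the claim, remove flat sets from $E$ until fewer than $\eta^2|E|$ points remain, and make the remainder one cell. This produces at most $4N^2\eta^{-2}+1\le2^{250b}$ cells, with average conditional variance at most $10\eta^2$.

It remains to prove the claim. Suppose it fails for $E'$, and let $\nu$ be uniform on $E'$.

*Growing a tree.* We build a binary tree with root $E'$ whose leaves are disjoint subsets of $E'$. Let $\Phi=\sum_F\sqrt{\nu(F)}$, summed over the current leaves. Initially $\Phi=1$. Call a leaf *heavy* if $\nu(F)\ge1/(4N^2)$.

While there are at most $N$ leaves, perform the following round. The leaves that are not heavy contribute at most $1/2\le\Phi/2$ to $\Phi$. No heavy leaf is flat. By averaging, some single index $\omega$ is active on heavy leaves that together contribute at least $\eta^2\Phi/2$. Give each of these leaves two children by applying Lemma 2 to $f_\omega$, and label it with $\omega$. The round multiplies $\Phi$ by at least $1+\eta^3/8\ge2^{\eta^3/8}$.

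There are never more than $2N$ leaves, so $\Phi\le\sqrt{2N}$ by Cauchy–Schwarz. The process therefore stops, with more than $N$ leaves, after at most

$$
4\eta^{-3}\log(2N)\le424\,b\,\eta^{-3}\le b\eta^{-4}
$$

rounds. In particular, the tree uses at most $b\eta^{-4}$ distinct labels. Every final leaf $F$ has a heavy parent, so

$$
\mu(F)\ge\frac{\eta^2}{8N^2}\cdot\eta^2\,2^{-\lambda}\ge2^{-298b}.
$$

*Reaching every leaf.* Let $A$ be the set of points of $E$ that are within distance $k$ of every leaf. If $m\le k$, then $A=E$. Otherwise $k^2/m\ge300b$, and (1) gives

$$
\mu(E\setminus A)\le2N\cdot2^{298b}e^{-300b}\le2^{-28b}\le2^{-\lambda-1}.
$$

In both cases $\mu(A)\ge2^{-\lambda-1}\ge2^{-2\lambda}$.

*Counting the leaves.* Choose $y^1,y^2,y^3\in A$ by Lemma 1. Give the index $(i,s)$ a color $j\in\{1,2,3\}$ with $y_i^j=s$ if there is one, and color $0$ otherwise. At most $6\lambda$ indices have color $0$. Each internal node inherits the color of its label.

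Consider a $j$-pure set of leaves with $j\ge1$. From each leaf choose a point within distance $k$ of $y^j$. The corresponding models lie in $\mathcal R_k(S_{y^j})$. Any two of them are $\eta$-separated at the instance labeling their last common ancestor. These instances are training points of $S_{y^j}$, and there are at most $b\eta^{-4}$ of them. Since $y^j\in E$, simplicity gives $N_j\le2^b$.

A $0$-pure set of leaves yields vectors with at most $6\lambda$ coordinates in $[0,1]$ whose pairwise supremum distances exceed $\eta$. Hence $N_0\le(2/\eta)^{6\lambda}\le2^{102b}$.

By Lemma 3, the tree has at most $2^{105b}=N$ leaves, a contradiction. ∎

### A.3 Proof of Theorem 1

If $L>k$, then $\psi(L)>1$ and there is nothing to prove. Otherwise let $b_r=2^rL$, and let $r_*$ be the largest $r$ with $b_r\le k$.

For $0\le r\le r_*$, let $\eta_r(S)$ be the smallest $\eta\in\{1,2^{-1},\dots,2^{-2r}\}$ for which $\mathcal R_k(S)$ is $(b_r,\eta)$-simple on $S$. Put

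$$
\Gamma(S):=\sum_{r=0}^{r_*}\eta_r(S)\,\psi(b_r).
$$

Every valid $\mathcal V$ satisfies $\eta_r\le4^{-r}+2e_{b_r}(\mathcal V,S)$, and $\sum_r4^{-r}\psi(b_r)\le2\psi(L)$. So it suffices to bound $|\Delta|$ by a constant multiple of $\Gamma$.

We show that, for a universal $C_0$, every set $\mathcal B$ of datasets with $\Pr(S\in\mathcal B)\ge2^{-L}$ satisfies

$$
\bigl|\mathbb E[\Delta\mid S\in\mathcal B]\bigr|\le C_0\,\mathbb E[\Gamma\mid S\in\mathcal B].\tag{3}
$$

The sets $\{\Delta>C_0\Gamma\}$ and $\{-\Delta>C_0\Gamma\}$ cannot satisfy (3). Each therefore has probability less than $2^{-L}\le\delta/2$, which proves the theorem.

*Nested cubes.* Draw $Z=(z_i^s)_{i\in[n],s=\pm}$ i.i.d. from $\mathcal D$, a uniform $X\in\{\pm1\}^n$ and a uniform permutation $\pi$ of $[n]$, all independently. Let $S=(z_i^{X_i})_{i\in[n]}$, and define

$$
m_r=\min\left\{n,\max\left\{k,\left\lfloor\frac{k^2}{300b_r}\right\rfloor\right\}\right\},\qquad I_r=\{\pi(1),\dots,\pi(m_r)\},\qquad\iota=\pi(1).
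$$

The sets $I_r$ decrease with $r$. Since $m_r\ge\min\{n,k^2/(600b_r)\}$,

$$
\sqrt{b_r/m_r}\le25\,\psi(b_r).\tag{4}
$$

Write $Q$ and $\mathbb E_Q$ for probability and expectation conditional on $S\in\mathcal B$. Let $u_i=\ell(\mathcal A_S,z_i^-)-\ell(\mathcal A_S,z_i^+)$. Then $X_iu_i$ is the loss at the unselected point minus the loss at the selected point. The unselected points are i.i.d. and independent of $S$, so

$$
\mathbb E_Q\Delta=\mathbb E_Q[X_\iota u_\iota].\tag{5}
$$

Let $\mathcal G_r$ be generated by $Z$, the sets $I_0,\dots,I_r$, and the coordinates of $X$ outside $I_r$. It determines a cube of datasets of dimension $m_r$. Under $Q$ and given $\mathcal G_r$, the vector $X_{I_r}$ is uniform on $\{x:S_x\in\mathcal B\}$. Suppose this set is divided into at most $J$ parts in a way determined by $\mathcal G_r$. The parts of measure at most $t$ have total measure at most $Jt$, so

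$$
Q\bigl(\text{the part containing }X_{I_r}\text{ has }\mu\text{-measure at most }t\bigr)\le2^LJt.\tag{6}
$$

*Descriptions.* Divide $\{x:S_x\in\mathcal B\}$ into at most $2r+1\le4^r$ sets $E_\eta$ according to the value $\eta$ of $\eta_r(S_x)$. Put $\lambda_r=L+6r$. For each of these values,

$$
\lambda_r\log(2/\eta)\le L(1+6r)(1+2r)\le17b_r .
$$

If $\mu(E_\eta)\ge2^{-\lambda_r}$, partition $E_\eta$ by Proposition 1, taking the first admissible partition in a fixed ordering. Otherwise leave it whole. By (6), $X_{I_r}$ lies in a set of the second kind with $Q$-probability at most $16^{-r}$.

Let $W_r$ record $\eta_r(S)$ and the number of the cell containing $X_{I_r}$. It is a function of $(Z,X,I_r)$ with at most $2^{252b_r}$ values. The $\sigma$-fields

$$
\mathcal F_r:=\mathcal G_r\vee\sigma(W_0,\dots,W_r)
$$

increase with $r$. Given $(Z,X,I_0,\dots,I_r)$, the index $\iota$ is uniform on $I_r$. Hence, given $\mathcal F_r$, it is uniform on $I_r$ and independent of $X$. Define

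$$
\xi_r=\mathbb E_Q[X_\iota\mid\mathcal F_r,\iota],\qquad g_r=\mathbb E_Q[u_\iota\mid\mathcal F_r,\iota].
$$

*The descriptions predict the losses.* We claim that

$$
\mathbb E_Q\bigl[(u_\iota-g_r)^2/\eta_r\bigr]\le C\,\mathbb E_Q\eta_r.\tag{7}
$$

The weight $\eta_r$ is determined by $W_r$, and conditioning on less information can only increase the mean squared error. The left side is therefore at most

$$
\mathbb E_Q\left[\frac1{\eta_rm_r}\sum_{i\in I_r}\operatorname{Var}_Q(u_i\mid\mathcal G_r,W_r)\right].
$$

Given $\mathcal G_r$ and $\eta_r=\eta$, the vector $X_{I_r}$ is uniform on $E_\eta$. The variance of $u_i$ is at most twice the sum of the variances of its two loss terms. So the sets partitioned by Proposition 1 contribute at most $C\,\mathbb E_Q\eta_r$. The other sets contribute at most $4^r16^{-r}=4^{-r}\le\mathbb E_Q\eta_r$. This proves (7).

*The descriptions reveal little about $X_\iota$.* Given $\mathcal G_r$, each of $W_0,\dots,W_r$ is a function of $X_{I_r}$. Given $\mathcal F_r$, the vector $X_{I_r}$ is therefore uniform on a subset of the cube. Write the measure of this subset as $2^{-\Lambda_r}$. By (2),

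$$
\mathbb E_Q[\xi_r^2\mid\mathcal F_r]\le2\Lambda_r/m_r.\tag{8}
$$

The tuple $(W_0,\dots,W_r)$ has at most $2^{504b_r}$ values, so (6) gives

$$
Q(\Lambda_r\ge505b_r+t)\le2^{-t}\qquad(t\ge0).
$$

In particular $\mathbb E_Q\Lambda_0\le CL$. For $r<r_*$, using $4^{-r}\le\eta_r\le1$,

$$
\mathbb E_Q[\eta_r\Lambda_{r+1}]\le(505b_{r+1}+2r)\,\mathbb E_Q\eta_r+\int_{2r}^\infty2^{-t}dt\le Cb_{r+1}\,\mathbb E_Q\eta_r .
$$

Combining these bounds with (4), (8) and $\psi(b_{r+1})\le2\psi(b_r)$ gives

$$
\mathbb E_Q\xi_0^2\le C\psi(L)^2,\qquad\mathbb E_Q[\eta_r\xi_{r+1}^2]\le C\psi(b_r)^2\,\mathbb E_Q\eta_r.\tag{9}
$$

Set $\xi_{r_*+1}=X_\iota$ and $g_{r_*+1}=u_\iota$. Then (9) also holds at $r=r_*$, because $\psi(b_{r_*})\ge1/2$.

*Chaining.* Write $u_\iota=g_0+\sum_{r=0}^{r_*}(g_{r+1}-g_r)$. The tower property gives

$$
\mathbb E_Q[X_\iota u_\iota]=\mathbb E_Q[\xi_0g_0]+\sum_{r=0}^{r_*}\mathbb E_Q[\xi_{r+1}(u_\iota-g_r)].
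$$

Since $|g_0|\le1$ and $\eta_0=1$, the first term has absolute value at most $C\psi(L)\le C\,\mathbb E_Q\Gamma$. By Cauchy–Schwarz, (7) and (9), the $r$th summand has absolute value at most

$$
\sqrt{\mathbb E_Q[\eta_r\xi_{r+1}^2]}\;\sqrt{\mathbb E_Q[(u_\iota-g_r)^2/\eta_r]}\le C\psi(b_r)\,\mathbb E_Q\eta_r .
$$

Summing over $r$ and using (5) proves (3). ∎

### A.4 Proofs of Corollaries 1 and 2

Since $\psi(b/2)\le\psi(b)/\sqrt2$, for every $t\ge0$ we have

$$
\sum_{r:\,b_r\le t}\psi(b_r)\le C\psi(t).\tag{10}
$$

*Corollary 1.* Let $D=\max\{1,D(\mathcal V,S)\}$. Two losses that differ by more than $\eta$ lie on opposite sides of one of the at most $2/\eta$ thresholds $0,\eta,2\eta,\dots$ below $1$. Apply the Sauer–Shelah lemma to pairs consisting of a training point and a threshold. For $b\ge D$ and $|P|\le b\eta^{-4}$, it gives

$$
\operatorname{Pack}(\mathcal V,P,\eta)\le\left(\frac{2eb}{D\eta^5}\right)^D .
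$$

If $b\ge16D$ and $\eta=2^{-b/(10D)}$, this is at most $2^b$. Hence $e_b\le2^{-b/(10D)}$ for $b\ge16D$.

In Theorem 1, the terms with $b_r<16D$ sum to at most $C\psi(D)$ by (10). The remaining terms sum to at most

$$
\psi(D)\sum_{r:\,b_r\ge16D}(b_r/D)\,2^{-b_r/(10D)}\le C\psi(D).
$$

This proves the bound. The last assertion follows from $D(\mathcal V,S)\le\log|\mathcal V|$.

*Corollary 2.* If $\eta<e_b(\mathcal V,S)$, then $H_{\mathcal V,S}(\eta)>b$. By (10),

$$
\sum_{r\le r_*}e_{b_r}\psi(b_r)=\int_0^1\sum_{r\le r_*}\mathbf 1\{\eta<e_{b_r}\}\,\psi(b_r)\,d\eta\le C\int_0^1\psi\bigl(\min\{k,H_{\mathcal V,S}(\eta)\}\bigr)\,d\eta .
$$

Finally, $\psi(\min\{k,H\})\le2\bar\psi(H)$ because $\psi(k)\le2$. ∎

### A.5 Proof of Theorem 2

**Lemma 4 (Selection with a Shortlist).** For integers $b\ge D\ge1$, there is a problem with $\{0,1\}$-valued loss and an algorithm such that $|\mathcal R_k(S)|\le2^D$ and $\Delta(S)\ge0$ for every $S$, and

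$$
\Pr\bigl(\Delta(S)\ge c\,\bar\psi(b)\bigr)\ge c\,2^{-(b-D)/2}.
$$

*Proof.* Let $q(s)=\Pr(\mathrm{Bin}(n,1/2)\ge s)$. We use two standard facts: $q$ is log-concave on the integers, and $q(\lceil n/2+v\rceil)\ge ce^{-Cv^2/n}$ for $0\le v\le n/2$.

For $t\in(0,1/16]$, put $s=\lceil n/2+tn\rceil$ and $\kappa=q(s)/q(s-2k)$. We first show that

$$
\kappa\ge c\exp\bigl(-C\min\{kt,nt^2\}\bigr).\tag{11}
$$

We always have $\kappa\ge q(s)\ge ce^{-Cnt^2}$, which settles the case $nt^2<1$. If $nt^2\ge1$, let $a=\lceil tn\rceil$, so that $s+a\le n/2+4tn\le n$. Log-concavity gives

$$
\frac1{2k}\ln\frac1\kappa\le\frac1a\ln\frac{q(s)}{q(s+a)}\le Ct,
$$

which completes the proof of (11).

*Construction.* Set

$$
N=2^D-1,\qquad M=\left\lceil\frac14\min\left\{\frac1{q(s)},\frac N{q(s-2k)}\right\}\right\rceil .
$$

Instances are uniform on $\{0,1\}^M$. Model $j\in[M]$ has loss $1-z(j)$, and a default model has loss $0$ everywhere. Let $Y_j=\sum_iz_i(j)$, and call $\{j:Y_j\ge s-2k\}$ the *shortlist*. The algorithm returns the least $j$ with $Y_j\ge s$, provided one exists and the shortlist has at most $N$ members. Otherwise it returns the default. The gap is at least $t$ in the first case and is $0$ in the second.

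*Size of the reachable set.* Suppose some $S^\star$ within distance $k$ of $S$ has a nondefault output. Every other dataset in this ball is within distance $2k$ of $S^\star$. Its output is therefore either the default or a member of the shortlist of $S^\star$. Hence $|\mathcal R_k(S)|\le N+1=2^D$.

*Probability of a gap.* The $Y_j$ are independent. Given $Y_j\ge s$, another index reaches $s$ with probability at most $(M-1)q(s)\le1/4$. By Markov's inequality, at least $N$ other indices are shortlisted with probability at most $(M-1)q(s-2k)/N\le1/4$. If neither happens, the output is $j$. Therefore

$$
\Pr(\Delta\ge t)\ge\tfrac12Mq(s)\ge\tfrac18\min\{1,N\kappa\}.
$$

Take $t=c'\bar\psi(b)$ with $c'\le1/16$. Then $\min\{kt,nt^2\}\le2c'b$, so for small enough $c'$, (11) gives $\kappa\ge c\,2^{-b/2}$. Since $N\ge2^{D-1}$, the lemma follows. ∎

*Part 1.* Apply Lemma 4 with $b=D+L$. The resulting probability is at least $c\,2^{-L/2}\ge c\sqrt\delta/2$, which exceeds $\delta$ when $\delta$ is below a universal constant.

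*Part 2.* Integrating the tail bound of Corollary 2 gives $\mathbb E|\Delta|\le C\psi(1)+C\int_0^1\bar\psi(H)$. The first term is absorbed into the second because $H\ge1$.

For the lower bound, put $H_1=0$ and $H_j=H(2^{1-j})$ for $j\ge2$. For each $j\ge2$, take the problem of Lemma 4 with $b=D=H_j-H_{j-1}$, or a single model of loss zero if this difference vanishes. Form the product of these problems, run each algorithm on its own component, and use the loss $\ell=\sum_{j\ge2}2^{-j}\ell_j$.

Two models that agree in all components up to $j$ have losses within $2^{-j}$ of each other. For $j\ge1$ and $\eta\in[2^{-j},2^{1-j})$, it follows that $H_{\mathcal R_k(S),S}(\eta)\le H_j\le H(\eta)$, as required.

The gaps of the components add with the same weights as the losses. Since $\bar\psi$ is subadditive and nondecreasing,

$$
\mathbb E\Delta\ge c\sum_{j\ge2}2^{-j}\bigl(\bar\psi(H_j)-\bar\psi(H_{j-1})\bigr)=\frac c2\sum_{j\ge2}2^{-j}\bar\psi(H_j)\ge\frac c4\int_0^1\bar\psi(H(\eta))\,d\eta .\qquad∎
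$$
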